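# Matching the Optimum with a Constant SINR Margin: Flexible Data Rates in Fading Metrics above a Fixed SINR Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study link scheduling with power control when the data rate of each link is an arbitrary nondecreasing function of its signal-to-interference-plus-noise ratio (SINR). Known algorithms lose a factor in throughput that grows with the network. We show that one can instead give up a constant number of decibels. A solution has *margin* $\kappa$ if its links are credited as though their SINR were $\kappa$ times larger. The optimum receives no such credit.

Let $\alpha$ be the path-loss exponent, and suppose that rates vanish below a fixed SINR $\beta_0>2^\alpha$. In fading metrics, such as the plane with $\alpha>2$, we compute in polynomial time a solution with constant margin and *at least the optimal throughput*. For individual thresholds of at least $\beta_0$, we compute a schedule with constant margin and *at most the optimal number of slots*. Both results allow limited powers. For Shannon rates, they give the whole time-sharing rate region to within a constant number of bits per link, independently of the number of links.

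In arbitrary metrics with unlimited powers and the same SINR floor, margin $O(\varepsilon^{-2})$ gives a $1-\varepsilon$ fraction of the optimal throughput. For unlimited powers and rates that vanish below SINR 1, we deduce constant-factor approximations without margin for capacity maximization and latency minimization. These replace the factors $O(\log n)$ and $O(\log^2 n)$ of [Kesselheim, ESA 2012]. Finally, for a small constant threshold, no margin suffices to match the optimum unless P = NP.

## 1 Introduction

The rate of a wireless link depends on its SINR, and hence on which other links are active and on their powers. Kesselheim [14] modeled this by giving each link its own utility function of the SINR. In *capacity maximization*, one maximizes the total utility in one time slot. In *latency minimization*, one delivers given amounts of data in few slots. He obtained approximation factors $O(\log n)$ and $O(\log^2 n)$ for $n$ links, and asked for better factors and for a treatment of fairness.

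With flexible rates, an algorithm can fall short in two ways: it can lose a fraction of the throughput, or it can lose some signal quality. Approximation algorithms measure the first loss. The second is often much cheaper. At the Shannon rate $\log_2(1+\mathrm{SINR})$, a constant factor in SINR costs only an additive constant, however large the rate is.

We therefore ask whether the entire loss can be moved into the SINR. With unlimited powers, this asks for more than a constant-factor approximation. Signal strengthening [11] turns a constant loss in SINR into a constant loss in throughput, but the conversion cannot be reversed. Two slots need not be mergeable at any positive SINR, because a sender in one may sit on a receiver in the other.

### 1.1 Our Contribution

Our main results hold in fading metrics, with limited or unlimited powers, when utilities vanish below a fixed SINR $\beta_0>2^\alpha$. The margin depends only on $\alpha$, $\beta_0$ and the doubling parameters of the metric.

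For capacity maximization we reach the full optimum (Theorem 6). For latency minimization with individual thresholds we need no more slots than the fractional optimum, rounded up. With general utilities we need at most twice the optimal number of slots, and the factor tends to 1 when every link has many slots' worth of data (Theorem 9).

A linear program of polynomial size captures all long-run rate vectors up to the margin, which allows one to optimize fairness objectives (Theorem 10). For Shannon rates and limited powers, no SINR floor is needed. Every rate vector achievable by time sharing is attained to within $O(1)$ bits per link by a periodic schedule whose period does not depend on $n$ (Corollary 11).

In arbitrary metrics, with unlimited powers and the same floor $\beta_0$, we obtain a $1-\varepsilon$ fraction of the optimal throughput with margin $O(\varepsilon^{-2})$ (Theorem 12). This leads to constant-factor approximations without margin for both problems of [14], for unlimited powers and utilities that vanish below 1 (Theorem 14). The floor in the exact capacity result cannot be lowered to an arbitrary positive constant (Theorem 15).

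The main tool is a division of the instance into *territories*. In any feasible set, each link can be given a territory so that the territories are disjoint and the link tolerates the less sensitive links outside its own. Cumulative interference then becomes a knapsack constraint for each link, while the competition between links becomes a packing constraint with right-hand side exactly 1. Our algorithms violate the knapsack constraints by a constant factor, which costs only SINR. They respect the packing constraints exactly.

### 1.2 Related Work

Capacity maximization with power control is NP-hard [1]. The unweighted problem has a constant-factor approximation [13, 14], and our power assignment is a variant of the recursion in those papers.

To our knowledge, the best published bounds for the weighted and scheduling problems with power control, apart from those of [14], are due to Halldórsson and Tonoyan. In fading metrics they obtain $O(\log^*\Delta)$ for a common threshold [9], and $O(\log\log\Delta)$ for individual thresholds or rate control [10]. Here $\Delta$ measures the diversity of link lengths and thresholds. They also show that conflict graphs defined by pairwise rules cannot do better. Territories depend on the whole instance and escape this bound.

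Geng et al. [7] give a condition under which treating interference as noise is within $\log 3n$ bits of the information-theoretic capacity region. Yi and Caire [18] study the associated scheduling problem. Our benchmark is the best solution that treats interference as noise, and we make no claim about other coding schemes.

Several ingredients are borrowed. Our capacity algorithm follows the two-pass scheme of Frank [6] for chordal graphs, an instance of the local-ratio method [2]. Chepoi and Estellon [4] prove a result in a similar spirit for balls in hyperbolic spaces, with exact cardinalities and an additive error in the radii. Our rounding uses the idea of Shmoys and Tardos [17]. Lemma 2(b) is a weak-type estimate of the kind used in potential theory, proved by the nearest-witness argument of [5, 14].

## 2 Formal Problem Statements

We are given $n$ links $\ell=(s_\ell,r_\ell)$ of positive length in a metric space, a path-loss exponent $\alpha>0$, noise $N>0$, and a power limit $p_{\max}\in(0,\infty]$. A *solution* is a set of active links with finite powers $0<p_\ell\le p_{\max}$. An active link has SINR
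$$\gamma_\ell=\frac{p_\ell/d(s_\ell,r_\ell)^\alpha}{N+\sum_{\ell'\ne\ell}p_{\ell'}/d(s_{\ell'},r_\ell)^\alpha},$$
where the sum runs over active links. We set $\gamma_\ell=0$ if $\ell$ is inactive or if an active sender is located at $r_\ell$.

Each link has a nondecreasing utility $u_\ell\ge0$, accessed by value queries. The utilities have *floor* $\beta_0$ if they vanish on $[0,\beta_0)$. We are given a number $\Gamma_\ell$ from which on $u_\ell$ is constant, and we write $u_\ell^{\max}=u_\ell(\Gamma_\ell)$. For finite $p_{\max}$ we may assume $\Gamma_\ell\le p_{\max}/(Nd(s_\ell,r_\ell)^\alpha)$, since no higher SINR is attainable.

*Capacity maximization* asks for a solution maximizing $\sum_\ell u_\ell(\gamma_\ell)$. *Latency minimization* asks for a shortest sequence of solutions in which each link collects total utility at least its demand $\delta_\ell>0$. We assume that such a sequence exists. In a *fractional schedule*, solutions may be used for arbitrary nonnegative durations.

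With *margin* $\kappa$, a link is credited $u_\ell(\kappa\gamma_\ell)$. The symbol $\mathrm{OPT}$ always denotes the optimum without margin.

A metric is *fading* [8] if there are constants $C$ and $\sigma<\alpha$ such that, for all $r\le R$, every ball of radius $R$ can be covered by $C(R/r)^\sigma$ balls of radius $r$.

Hidden constants depend only on $\alpha$ and $\beta_0$, and in statements about fading metrics also on $C$ and $\sigma$. We have not optimized them. Arithmetic on distances is taken to be exact. Running times are polynomial in the input size, in $\max_\ell\log\Gamma_\ell$, and in the number of slots that are output.

## 3 Capacity Maximization in Fading Metrics

The lemmas of this section hold in every metric unless stated otherwise. Fix a floor $\beta_0>2^\alpha$ and choose $\eta\in(0,1/4)$ with $(1+\eta)\beta_0^{-1/\alpha}\le\frac12-2\eta$.

A *request* $i$ consists of a link $\ell=(s_i,r_i)$, of length $d_i$, and a *radius* $h_i$. The radius is an integer power of $1+\eta$ such that
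$$d_i\le(\tfrac12-2\eta)h_i\qquad\text{and}\qquad \beta_i:=(h_i/d_i)^\alpha\le\Gamma_\ell .$$
The request has threshold $\beta_i$, *mass* $m_i=h_i^\alpha$, and *value* $v_i=u_\ell((1+\eta)^\alpha\beta_i)$. There are polynomially many requests, and each satisfies $Nm_i\le p_{\max}$. For a set $E$ we write $m(E)=\sum_{i\in E}m_i$, and likewise for other quantities.

A set of requests on distinct links is *admissible* if some powers meet all its thresholds. Every solution yields an admissible set in which no link loses value. Indeed, for each link of positive utility, take its largest request with $\beta_i\le\gamma_\ell$; such a request exists by the choice of $\eta$. Conversely, a request served at SINR $\beta_i/\kappa$ is credited at least $v_i$ with margin $(1+\eta)^\alpha\kappa$. It therefore suffices to work with requests.

Let $g(i,j)$ be the least distance between an endpoint of $i$ and an endpoint of $j$. Whichever endpoints attain it, the triangle inequality gives
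$$d(s_i,r_j)\,d(s_j,r_i)\le (g(i,j)+d_i)(g(i,j)+d_j).\tag{1}$$
We use the symmetric weight $w$, which is the first term of the weight in [14], and for $h_j\le h_i$ a variant $\hat w$:
$$w(j,i)=\frac{m_im_j}{d(s_i,r_j)^\alpha\, d(s_j,r_i)^\alpha},\qquad 
\hat w(j,i)=\begin{cases}w(j,i)&\text{if } g(j,i)\ge\eta h_j,\\ \infty&\text{otherwise.}\end{cases}$$
To measure crowding, put
$$D(i,j)=d(s_i,s_j)+h_i+h_j,\qquad \Phi_E(i)=\sum_{j\in E}\frac{m_j}{D(i,j)^\alpha}.$$
The function $D$ satisfies the triangle inequality, and each term of $\Phi$ is at most 1.

A set is *$K$-light* if each of its nonempty subsets $E$ contains an $i$ with $\Phi_E(i)\le K$. A set is *spread* if, for every $h$, each ball of radius $h$ contains the senders of only $O(1)$ members of radius $h$. The next two lemmas are proved in the appendix.

**Lemma 1.** *Let $L$ be admissible.*

*(a) $\sum_{j\in L\setminus\{i\}}w(j,i)\le1$ for all $i\in L$.*

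*(b) $g(i,j)\ge(\frac12+2\eta)\min\{h_i,h_j\}$ for distinct $i,j\in L$.*

*(c) $L$ is 2-light.*

**Lemma 2.** *Let $J$ be $K$-light, and let $c_0=2^{\alpha+3}$.*

*(a) If $E\subseteq J$ and $D(i,j)\le R$ for all $i,j\in E$, then $m(E)\le KR^\alpha$.*

*(b) For every set $E$ of requests and every $\theta>0$, we have $m(\{i\in J:\Phi_E(i)\ge\theta\})\le c_0K\,m(E)/\theta$.*

*(c) In a fading metric, if $E$ is spread and $k\in E$ has maximum radius, then $\Phi_E(k)=O(1)$. In particular, spread sets are $O(1)$-light.*

The algorithm maintains a $K$-light pool $P$ of requests with positive prices $y_j$. Put $\Lambda=c_1K$, where $c_1$ is the constant of Lemma 4 below.

A request $i$ whose radius exceeds all radii in $P$ chooses a set $B_i\subseteq P$ to displace, as follows. Sort the $j\in P$ with $\hat w(j,i)\le\Lambda$ by nonincreasing $y_j/\hat w(j,i)$. Keep the shortest prefix of total weight at least $\Lambda$, or all of them if there is no such prefix. Let $B_i$ be the rest of $P$. The standard greedy argument for knapsack gives
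$$\sum_{j\in P\setminus B_i}\hat w(j,i)\le2\Lambda,\qquad y(B_i)\le y(B)\ \text{ for all }B\subseteq P\text{ with }\sum_{j\in P\setminus B}\hat w(j,i)\le\Lambda.\tag{2}$$

**Algorithm 1: Capacity maximization with a margin**

1. Set $P=\emptyset$. For each occurring radius $h$, in increasing order:
   - Let $P_h$ be the current pool. For each request $i$ of radius $h$, compute $B_i\subseteq P_h$ and set $y_i=v_i-y(B_i)$.
   - Scan the requests $i$ of radius $h$ with $y_i>0$ by nonincreasing $y_i$. Make $i$ a *leader* if $g(i,j)\ge\eta h$ for all earlier leaders $j$ of radius $h$. Insert each new leader into $P$.
2. Set $S=\emptyset$. Scan $P$ by nonincreasing radius, and add $i$ to $S$ unless $i\in B_k$ for some $k\in S$.
3. Return $S$ with the powers of Lemma 3.

The leaders form a spread set in a fading metric, so there $K$ is a constant. In Section 5 the insertion step will be allowed to refuse a leader and to remove members of $P$ permanently. The analysis below covers that case as well.

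### 3.1 Feasibility

For $K\ge1$, call a set $S$ *$K$-sparse* if it is $K$-light and

- (S1) $g(i,j)\ge\eta\min\{h_i,h_j\}$ for distinct $i,j\in S$;
- (S2) $\sum_{j\in S:\,h_j<h_i}w(j,i)\le K$ for all $i\in S$.

By (S1), a sparse set contains at most one request per link.

**Lemma 3.** *For a $K$-sparse set $S$, one can compute powers that give every $i\in S$ an SINR of at least $\beta_i/O(K)$. In a fading metric these powers are at most $p_{\max}$.*

*Proof.* We first order $S$. Every nonempty $E\subseteq S$ contains a $k$ with
$$\Phi_E(k)=O(K)\qquad\text{and}\qquad h_j\le h_k+d(s_j,s_k)\ \text{ for all }j\in E.\tag{3}$$
In a fading metric, take $k$ of maximum radius; $E$ is spread by (S1), so Lemma 2(c) applies. Otherwise, take $k\in E$ minimizing $\Phi_E$. If some $j$ violated the second condition, then $D(j,x)>D(k,x)$ for all $x$, contradicting minimality.

Let $j\in E\setminus\{k\}$ and $g=g(j,k)$. We distinguish two cases.

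Suppose $g\ge\eta h_k$. Combining (3) with $d(s_j,s_k)\le g+(h_j+h_k)/2$ gives $d(s_j,s_k)\le2g+2h_k$. Hence $h_j\le D(j,k)\le4g+6h_k=O(g)$. Both $m_j/g^\alpha$ and $w(j,k)\le m_jm_k/g^{2\alpha}$ are therefore $O(m_j/D(j,k)^\alpha)$.

Suppose $g<\eta h_k$. Then (S1) gives $h_j\le g/\eta<h_k$. The right-hand side of (1) is at most $(1+1/\eta)gh_k$, so $m_j/g^\alpha=O(w(j,k))$.

Place $k$ last and order the remaining requests recursively. We sum the first case using (3) and the second using (S2). The resulting order $\prec$ satisfies
$$h_j=O(g(j,k))\ \text{ for }j\prec k,\qquad \sum_{j\prec k}\Big(w(j,k)+\frac{m_j}{g(j,k)^\alpha}\Big)=O(K).\tag{4}$$

Let $G_{ij}=m_i/d(s_j,r_i)^\alpha$ for $i\neq j$, let $G_{ii}=0$, and let $\nu_i=Nm_i$. Under powers $p$, request $i$ has SINR $\beta_ip_i/(\nu+Gp)_i$. Write $G=G^-+G^+$, where $G^-$ contains the entries with $j\prec i$. We claim that, entrywise and for some $c=O(K)$ with $c\ge1$,
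$$G^-\nu\le c\,\nu,\qquad G^-G^+\le c\,(G+I).\tag{5}$$

The first inequality follows from (4). So does the diagonal part of the second, because $G_{ij}G_{ji}=w(j,i)$. For the remaining entries, let $i\ne k$ and $j\prec i,k$. Put $X=d(s_j,r_i)$ and $Y=d(s_k,r_j)$. By (4), $d(s_k,r_i)\le X+Y+d_j=O(\max\{X,Y\})$. Thus
$$G_{ij}G_{jk}=\frac{m_im_j}{(XY)^\alpha}\le O(G_{ik})\Big(\frac{m_j}{g(j,i)^\alpha}+\frac{m_j}{g(j,k)^\alpha}\Big).$$
Summing over $j$ proves (5).

Define $p$, from the last request to the first, by $\nu+G^+p=2c\,p$. Then
$$G^-p=\frac{G^-\nu+G^-G^+p}{2c}\le\frac{\nu+G^+p+G^-p+p}{2}=c\,p+\frac{G^-p+p}{2}.$$
Hence $G^-p\le(2c+1)p$, and so $\nu+Gp\le(4c+1)p$. This is the SINR bound.

In a fading metric, $\prec$ is an order by radius. The senders $s_k$ with $k\succ i$ are then at distance at least $\eta h_i$ from each other and from $r_i$. Only $O(2^{q\sigma})$ of them lie within $2^q\eta h_i$ of $r_i$. Since $\sigma<\alpha$, the row sums of $G^+$ are $O(1)$, and we choose $c$ to be at least these sums. Induction now gives $p_i\le(p_{\max}+c\,p_{\max})/(2c)\le p_{\max}$. ∎

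### 3.2 Comparison with the Optimum

Let $L$ be admissible. The *territory* $Z_i$ of $i\in L$ consists of all requests $j$, whether in $L$ or not, such that

- $h_j\le h_i$ and $g(j,i)<\eta h_i$, and
- $g(j,k)\ge3\eta h_k$ for every $k\in L\setminus\{i\}$ with $h_j\le h_k\le h_i$.

Call two requests *twins* if they have the same radius $h$, their senders are within distance $2\eta h$, and their receivers are within distance $2\eta h$. Every request is its own twin.

**Lemma 4.** *There is a constant $c_1\ge1$ such that the following holds for every admissible $L$.*

*(a) Twins never lie in the territories of two different members of $L$. In particular, the territories are disjoint.*

*(b) For every $i\in L$ and every $K$-light set $J$,*
$$\sum_{j\in J\setminus Z_i:\ h_j\le h_i}\hat w(j,i)\le c_1K.$$

We first use this lemma to analyze the algorithm. Let $A$ be the set of leaders that were ever accepted by the insertion step, and let $P$ be the final pool.

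**Lemma 5.** *Suppose that the pool is $K$-light throughout. Then $S$ is $2\Lambda$-sparse and $v(S)\ge y(P)$. Moreover, for every admissible $L$ there is a $2^{\alpha+1}$-light set $Q$ of leaders with*
$$v(L)\le y(A)+y(Q\setminus A).$$

*Proof.* The set $S\subseteq P$ is $K$-light, and leaders of equal radius satisfy (S1). If $i,j\in S$ and $h_j<h_i$, then $j\in P_{h_i}\setminus B_i$. So (2) gives (S1) for these pairs, as well as (S2). Every member of $P$ lies in $S$ or in some $B_i$ with $i\in S$. Hence
$$v(S)=\sum_{i\in S}\big(y_i+y(B_i)\big)\ge y(P).$$

Now let $i\in L$. By Lemma 4(b), the set $B=Z_i\cap P_{h_i}$ qualifies in (2). Therefore
$$v_i\le\max\{y_i,0\}+y(Z_i\cap P_{h_i}).\tag{6}$$
If $y_i>0$, there is a leader $\lambda(i)$ of radius $h_i$, possibly $i$ itself, with $g(\lambda(i),i)<\eta h_i$ and $y_{\lambda(i)}\ge y_i$. Let $Q$ be the set of these leaders. We check that no price is counted twice when (6) is summed over $L$.

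- The map $\lambda$ is injective. If $\lambda(i)=\lambda(k)$, then $h_i=h_k$ and $g(i,k)<2\eta h_i+(\frac12-2\eta)h_i$. Lemma 1(b) forces $i=k$.
- The sets $Z_i\cap P_{h_i}\subseteq A$ are disjoint by Lemma 4(a).
- These sets avoid $Q$. If $\lambda(k)\in P_{h_i}$, then $h_k<h_i$, and $k$ excludes $\lambda(k)$ from $Z_i$.

Thus $v(L)\le y(A\cup Q)$.

Finally, $d(s_i,s_{\lambda(i)})\le h_i$, so $D(i,k)\le2D(\lambda(i),\lambda(k))$. By Lemma 1(c), $Q$ is $2^{\alpha+1}$-light. ∎

**Theorem 6.** *In a fading metric, for utilities with floor $\beta_0>2^\alpha$ and any $p_{\max}$, Algorithm 1 computes in polynomial time a solution with*
$$\sum_\ell u_\ell(\kappa\gamma_\ell)\ge\mathrm{OPT},\qquad\kappa=O(1).$$

*Proof.* Here $K=O(1)$ and every leader stays in the pool, so $Q\subseteq A=P$. Lemma 5 gives $v(S)\ge y(P)\ge v(L)$ for every admissible $L$. Lemma 3 supplies the powers. ∎

### 3.3 Proof of Lemma 4

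(a) Suppose that $j\in Z_i$ and $j'\in Z_k$ are twins, where $i\ne k$ and, without loss of generality, $h_k\le h_i$. Then $h_j=h_{j'}\le h_k$ and $g(j,k)<\eta h_k+2\eta h_j\le3\eta h_k$. This contradicts $j\in Z_i$.

(b) Each $j$ in the sum is either *far*, meaning $g(j,i)\ge\eta h_i$, or *covered* by some $k\in L\setminus\{i\}$, meaning $h_j\le h_k\le h_i$ and $g(j,k)<3\eta h_k$.

Consider the far requests with $R\le g(j,i)<2R$, where $R=2^q\eta h_i$ and $q\ge0$. Among them $D\le4R+4h_i=O(R)$, so their mass is $O(KR^\alpha)$ by Lemma 2(a). Each has $\hat w(j,i)\le m_im_j/R^{2\alpha}$. Together they contribute $O(K2^{-q\alpha})$, and the sum over $q$ is $O(K)$.

Now let $j$ be covered by $k$. Every endpoint $x$ of $j$ lies within $(\frac12+\eta)h_k$ of the set $\{s_k,r_k\}$. By Lemma 1(b), an endpoint $e$ of $i$ is at some distance $\rho\ge(\frac12+2\eta)h_k$ from that set. Hence
$$d(x,e)\ge\rho-(\tfrac12+\eta)h_k\ge\frac{\eta\rho}{1/2+2\eta}\ge\max\{\eta h_k,\eta\rho\}.$$
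In particular, $\hat w(j,i)=w(j,i)$. Both endpoints of $k$ lie within $\rho+d_k\le2\rho$ of $e$. It follows that
$$\hat w(j,i)\le(2/\eta)^{2\alpha}\,\frac{m_j}{m_k}\,w(k,i).$$

The requests covered by $k$ have their senders within $h_k$ of $s_k$, so $D\le4h_k$ among them. By Lemma 2(a), those in $J$ have mass at most $4^\alpha Km_k$. They contribute $O(K)\,w(k,i)$, and the sum over $k$ is $O(K)$ by Lemma 1(a). ∎

## 4 Latency Minimization in Fading Metrics

Throughout this section the metric is fading. We group the requests into *types*. Repeatedly choose an ungrouped request as a center, say of radius $h$. Its type consists of all ungrouped requests of radius $h$ whose sender and receiver are within $\eta h$ of the center's sender and receiver, respectively. Any two members of a type are twins.

Consider the types of radius $h$ that have a sender in a given ball of radius $h$. Both endpoints of their centers lie in the concentric ball of radius $2h$. Any two of these centers differ by more than $\eta h$ in their senders or in their receivers, so there are $O(1)$ such types. Every set with at most one request per type is therefore spread, and hence $K$-light for a constant $K$. Put $\Lambda=c_1K$.

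For a type $t$ of radius at most $h_i$, let $W(t,i)=\max_{j\in t}\hat w(j,i)$. The linear program $\mathrm{LP}(T)$ has variables $x_i\ge0$, the time for which $i$ is active, and $0\le z_{t,i}\le x_i$, the time for which $i$ holds such a type $t$. Its constraints are
$$\sum_i z_{t,i}\le T\qquad\text{for every type }t,\tag{7}$$
$$z_{t,i}=x_i\qquad\text{whenever }W(t,i)>\Lambda,\tag{8}$$
$$\sum_{t:\,W(t,i)\le\Lambda}W(t,i)\,(x_i-z_{t,i})\le\Lambda x_i\qquad\text{for every request }i.\tag{9}$$
Rounding $W$ down to powers of two gives rational coefficients and changes only constants below. Write $V_\ell(x)=\sum_i v_ix_i$, where $i$ ranges over the requests of link $\ell$.

**Lemma 7.** *If a fractional schedule of admissible sets has length $T$ and activates each request $i$ for time $x_i$, then $x$ extends to a solution of $\mathrm{LP}(T)$.*

*Proof.* By linearity it suffices to treat a single admissible set $L$ with $T=1$. Set $z_{t,i}=1$ if $i\in L$ and $t$ meets $Z_i$, and $z_{t,i}=0$ otherwise. Lemma 4(a) gives (7).

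For $i\in L$, pick from each type with $z_{t,i}=0$ a member attaining $W(t,i)$. These members form a $K$-light set outside $Z_i$. By Lemma 4(b) their total weight is at most $\Lambda$, which gives both (8) and (9). ∎

### 4.1 Rounding

**Lemma 8.** *From a solution of $\mathrm{LP}(T)$ with $T$ an integer, one can compute $T$ sets, each $O(1)$-sparse, in which every link $\ell$ collects value at least $V_\ell(x)-u_\ell^{\max}$. If only one request $i$ of a link has $x_i>0$, and $x_i$ is an integer, then $i$ occurs in exactly $x_i$ of the sets.*

*Proof.* **Step 1: unit durations.** For each link, lay out its requests along $[0,\infty)$ as consecutive intervals of lengths $x_i$, by nonincreasing radius. Cut at the integers and discard an incomplete last piece. Each unit piece becomes a *job* $q$, a copy of the smallest request that overlaps it in positive length.

Values are nonincreasing along the line, so each job is worth at least the entire next piece. The link thus loses at most the value of its first piece, which is at most $u_\ell^{\max}$. A single request with integral $x_i$ simply becomes $x_i$ copies.

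Let $\mu_{q,i}$ be the length of the overlap of piece $q$ with request $i$. For types of radius at most $h_q$, set
$$z_{t,q}=\sum_{i:\,\mu_{q,i}>0}\mu_{q,i}\,z_{t,i}/x_i .$$
Whenever $\mu_{q,i}>0$ we have $W(t,q)\le W(t,i)$, because the endpoints agree and $m_q\le m_i$. Hence the jobs satisfy (7)–(9) with $x_q=1$.

**Step 2: integral holdings.** For each job $q$, list the types with $W(t,q)\le\Lambda$ by nonincreasing $W(t,q)$. Consider the vectors $z'$ with entries in $[0,1]$ that satisfy (7), (8) and
$$\sum_{t\in U}(1-z'_{t,q})\le\Big\lceil\sum_{t\in U}(1-z_{t,q})\Big\rceil\qquad\text{for every job $q$ and every prefix $U$ of its list.}$$
The vector $z$ is one of them. The prefix constraints form one laminar family of sets of variables, and the constraints (7) form another. The incidence matrix of a union of two laminar families is totally unimodular [16, Chapter 41], so we can compute an integral $z'$.

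Each prefix sum grows by less than 1. By summation by parts, the left-hand side of (9) grows by at most the largest weight in the list. Say that $q$ *holds* $t$ if $z'_{t,q}=1$. Then every type has at most $T$ holders, and for every job $q$,
$$\sum_{t\text{ of radius}\le h_q,\ \text{not held by }q}W(t,q)\le2\Lambda.\tag{10}$$
Every job holds its own type, since that type has infinite weight.

**Step 3: slots.** Process the jobs by nonincreasing radius. The type of the current job has at most $T-1$ other holders. Give the job one of the $T$ slots that no previously processed holder of this type uses.

Fix a slot and a job $q$ in it. By construction, $q$ does not hold the type of any later job in the slot. In particular, the jobs in a slot have distinct types, so they form a $K$-light set. By (10), the later jobs $j$ in the slot satisfy $\sum_j\hat w(j,q)\le2\Lambda$. This gives (S1) and (S2). ∎

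### 4.2 Schedule Length

**Theorem 9.** *In a fading metric, for $\beta_0>2^\alpha$ and any $p_{\max}$, the following schedules can be computed in polynomial time, with $\kappa=O(1)$.*

*(a) Suppose that each link must meet a threshold $\beta_\ell\ge\beta_0$ in $\delta_\ell\in\mathbb N$ slots, and let $T^*$ be the optimal fractional length. We obtain a schedule of at most $\lceil T^*\rceil\le\mathrm{OPT}$ slots in which each link has SINR at least $\beta_\ell/\kappa$ in $\delta_\ell$ slots.*

*(b) For general utilities with floor $\beta_0$, let $\theta=\max_\ell\min\{1,u_\ell^{\max}/\delta_\ell\}$. We obtain a schedule of at most $\lceil(1+\theta)\mathrm{OPT}\rceil\le2\,\mathrm{OPT}$ slots that meets all demands with margin $\kappa$.*

*Proof.* For (a), take $\Gamma_\ell=\beta_\ell$, keep only the largest request $i$ of each link, and fix $x_i=\delta_\ell$. By Lemma 7, the least $T$ for which $\mathrm{LP}(T)$ is feasible is at most $T^*$. Apply Lemma 8 with $\lceil T\rceil$, and then Lemma 3 to each slot.

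For (b), truncate each $u_\ell$ at $\delta_\ell$. This preserves $\mathrm{OPT}$ and ensures $u_\ell^{\max}\le\theta\delta_\ell$. Minimize $T$ subject to $\mathrm{LP}(T)$ and $V_\ell(x)\ge(1+\theta)\delta_\ell$ for all $\ell$. Stretching an optimal schedule by $1+\theta$ and using Lemma 7 shows that $T\le(1+\theta)\mathrm{OPT}$. Apply Lemmas 8 and 3 as before. ∎

### 4.3 Rate Regions and Fairness

The *rate region* $\mathcal C$ consists of the nonnegative vectors dominated by the utilities of some fractional schedule of length 1.

**Theorem 10.** *In a fading metric, for utilities with floor $\beta_0>2^\alpha$ and any $p_{\max}$, a linear program of polynomial size describes a polytope $\mathcal C^+\supseteq\mathcal C$ with the following property. For every $r\in\mathcal C^+$ and every integer $F\ge1$, one can compute $F$ slots in which, with constant margin, each link has average utility at least $r_\ell-u_\ell^{\max}/F$.*

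*Proof.* Let $\mathcal C^+$ consist of the $r\ge0$ for which some solution of $\mathrm{LP}(1)$ has $V_\ell(x)\ge r_\ell$ for all $\ell$. It contains $\mathcal C$ by Lemma 7. Multiply such a solution by $F$ and apply Lemmas 8 and 3. ∎

Any concave fairness objective, such as $\sum_\ell\log r_\ell$, can now be maximized over $\mathcal C^+$ by convex programming. The maximum is at least the true optimum over $\mathcal C$, and Theorem 10 realizes the maximizer up to the margin and the term $u_\ell^{\max}/F$.

**Corollary 11.** *Consider the rates $\log_2(1+\gamma_\ell)$ in a fading metric with finite $p_{\max}$. Let $\Gamma_\ell=p_{\max}/(Nd(s_\ell,r_\ell)^\alpha)$ and $F=\lceil\max_\ell\log_2(1+\Gamma_\ell)\rceil$. For every rate vector $r$ achievable by power control and time sharing, one can compute $F$ slots in which each link has average rate at least $r_\ell-O(1)$, without margin.*

*Proof.* Let $\beta_0=3^\alpha$. For $\gamma\le\Gamma_\ell$, put $u_\ell(\gamma)=\log_2(1+\gamma)$ if $\gamma\ge\beta_0$, and $u_\ell(\gamma)=0$ otherwise. Extend $u_\ell$ as a constant beyond $\Gamma_\ell$. This lowers each average rate by at most $\log_2(1+\beta_0)$. Theorem 10 loses at most 1 more. Removing the margin costs at most $\log_2\kappa$, because $u_\ell(\kappa\gamma)\le\log_2(1+\gamma)+\log_2\kappa$. ∎

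## 5 Capacity Maximization in Arbitrary Metrics

Without fading, the leaders need not form a light set, so we filter them. Given $\varepsilon\in(0,1)$, put $K_1=c_0^2/\varepsilon$ and $K_2=4c_0(K_1+1)/\varepsilon$.

The *class* of a leader $j$ is $a(j)=\lfloor\log_2(y_j/m_j)\rfloor$. Let $A_a$ be the set of leaders of class $a$ accepted so far, and let $A_{>a}$ be the set of accepted leaders of higher classes. To insert a leader $i$, accept it if $\Phi_{A_{a(i)}}(i)\le K_1$, and then set
$$P=\{j\in A:\ \Phi_{A_{>a(j)}}(j)\le K_2\}.$$
Since $A$ only grows, a request that leaves $P$ never returns.

**Theorem 12.** *In every metric, for utilities with floor $\beta_0>2^\alpha$ and $p_{\max}=\infty$, Algorithm 1 with this filter obtains at least $(1-\varepsilon)\mathrm{OPT}$ with margin $O(\varepsilon^{-2})$, in polynomial time.*

*Proof.* In any nonempty subset of $A_a$, the member accepted last has potential at most $K_1+1$. So $A_a$ is $(K_1+1)$-light. In a subset of $P$, consider the last accepted member of the lowest class. This shows that $P$ is always $K$-light for $K=K_1+K_2+1=O(\varepsilon^{-2})$. Lemmas 5 and 3 now give the margin.

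From here on, all sets denote their final values. Let $L$ be admissible, and let $Q$ be as in Lemma 5. Each $j\in Q\setminus A$ of class $a$ has $\Phi_{A_a}(j)>K_1$. By Lemma 2(b), these requests have mass at most $2^{\alpha+1}c_0\,m(A_a)/K_1=\varepsilon\, m(A_a)/4$. Within a class, the price per unit mass varies by a factor of at most 2. Therefore
$$y(Q\setminus A)\le\tfrac\varepsilon2\,y(A).$$

Lemma 2(b) also gives $m(A_a\setminus P)\le\varepsilon\, m(A_{>a})/4$. Thus
$$y(A\setminus P)\le\frac\varepsilon4\sum_a2^{a+1}m(A_{>a})\le\frac\varepsilon4\sum_{b}2^{b+1}m(A_b)\le\frac\varepsilon2\,y(A).$$
By Lemma 5, $v(S)\ge(1-\varepsilon/2)\,y(A)$ and $v(L)\le(1+\varepsilon/2)\,y(A)$. Hence $v(S)\ge(1-\varepsilon)\,v(L)$. ∎

## 6 Approximation without a Margin

We use a partition lemma going back to K. Ball (see [3]). The appendix gives an algorithmic proof.

**Lemma 13.** *Let a nonnegative square matrix with zero diagonal have row sums at most $R$, where $R\ge1$. In time polynomial in its size and in $R$, its indices can be partitioned into $O(R)$ classes within which all row sums are at most $1/2$.*

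For $p_{\max}=\infty$, this gives *signal strengthening* [11]. For any $c\ge1$, a solution can be split into $O(c)$ solutions in which every SINR is at least $c$ times its former value. To see this, drop the links of SINR zero. Let entry $(\ell,\ell')$ be $c\gamma_\ell$ times the ratio of the interference from $\ell'$ to the signal of $\ell$. The row sums are at most $c$. Apply Lemma 13 and multiply all powers by $2c$.

**Theorem 14.** *In every metric, for utilities with floor 1 and $p_{\max}=\infty$, capacity maximization and latency minimization have polynomial-time $O(1)$-approximations without margin.*

*Proof.* Replace $u_\ell(\gamma)$ by the smaller utility $u_\ell(\gamma/3^\alpha)$, which has floor $\beta_0=3^\alpha$. By signal strengthening, either optimum changes by at most a constant factor.

For capacity, apply Theorem 12 with $\varepsilon=1/2$, strengthen by the margin, and return the best of the $O(1)$ resulting solutions.

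For latency, also truncate $u_\ell$ at $\delta_\ell$. Consider the linear program for a shortest fractional schedule of admissible sets that gives each link value $2\delta_\ell$. Separation for its dual is a capacity problem with weighted step utilities, for which we have just given an $O(1)$-approximation. The ellipsoid method with an approximate dual separation oracle solves such a covering program to within the same factor, using polynomially many sets [12]. We thus obtain a fractional schedule of length $T=O(\mathrm{OPT})$.

Cut the active time of each link into jobs, as in Step 1 of Lemma 8. Lowering thresholds and deleting requests preserves admissibility. We get a set $M$ of jobs, worth at least $\delta_\ell$ for each link, and a fractional schedule of length $T$ in which each job is active for exactly one unit of time.

The set $M$ is $O(T)$-light. Indeed, let $\emptyset\ne E\subseteq M$ and $\theta=\min_{i\in E}\Phi_E(i)$. By Lemmas 1(c) and 2(b), every admissible $L$ has $m(L\cap E)\le2c_0m(E)/\theta$. Integrating over the schedule gives $\theta\le2c_0T$. We can therefore order $M$ so that each job has potential $O(T)$ from its predecessors.

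For distinct jobs, write $j\to i$ if $j$ lies in the territory of $i$ for more than half of the active time of $i$. By Lemma 4(a), each job has at most $2T$ outgoing arcs. Averaging Lemma 4(b), with $J=M$, over the active time of $i$ gives
$$\sum_{j\ne i:\ h_j\le h_i,\ j\not\to i}\hat w(j,i)=O(T).$$

For $i\ne j$, let entry $(i,j)$ of a matrix be the sum of the following terms:

- $1$, if $i\to j$;
- $\hat w(j,i)$, if $h_j\le h_i$ and $j\not\to i$;
- $m_j/D(i,j)^\alpha$, if $j$ precedes $i$.

The row sums are $O(T)$, so Lemma 13 yields $O(T)$ classes. No class contains an arc. The second term then gives (S1) and (S2), and the third shows that each class is 2-light. Each class is thus 2-sparse. By Lemma 3 and signal strengthening, it can be served in $O(1)$ slots with SINRs at least $(1+\eta)^\alpha\beta_i$, so every job earns its value. ∎

## 7 Small Thresholds

The floor in Theorem 6 cannot be replaced by an arbitrary positive constant.

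**Theorem 15.** *For every $\alpha>2$ there is a constant $\beta_1\in(0,1)$ with the following property. For links in the plane with common threshold $\beta_1$, unit values and unlimited powers, it is NP-hard to find a solution in which $\mathrm{OPT}$ links have positive SINR. Thus no margin allows the optimum to be matched in polynomial time unless P = NP.*

*Proof.* We reduce from maximum independent set in a cubic graph $H$, whose vertices and edges are numbered by positive integers. Vertex $v$ becomes the link from $a_v=(4v,0)$ to $b_v=(4v+1,0)$. Assign the columns $4v$, $4v+1$ and $4v+2$ to its three edges.

Let edge $e$ join $u<v$, with assigned columns $x$ and $x'$. Then $x'\ge x+2$. Create a directed chain of links from $b_u$ to $a_v$ through the points
$$(x,1),(x,3),\dots,(x,2e-1),\quad(x,2e),(x+1,2e),\dots,(x',2e),\quad(x',2e-1),\dots,(x',3),(x',1).$$
Omit $(x+1,2e)$ if this is needed to make the number $k_e$ of links even. Different chains have no inner point in common. Every link has length at most 3, and each lattice point is the sender of at most three links.

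Say that two links *clash* if the sender of one is the receiver of the other. Links with positive SINR do not clash with each other. Conversely, with common power $N$, every link in a clash-free set has SINR at least
$$\beta_1:=3^{-\alpha}\Big/\Big(1+3\sum_{z\in\mathbb Z^2\setminus\{0\}}|z|^{-\alpha}\Big).$$
So $\mathrm{OPT}$ is the independence number of the clash graph, and the required solution exhibits a maximum independent set in it.

The clash graph is $H$ with each edge $e$ subdivided by $k_e$ vertices. Subdividing an edge twice raises the independence number by exactly one [15]. Hence the independence number of $H$ is $\mathrm{OPT}-\sum_ek_e/2$. ∎

## 8 Conclusion

In fading metrics with power control, and above a fixed SINR floor, a constant number of decibels is enough to match both the optimal throughput and the optimal length of a threshold schedule. The margin does not depend on the number of links, on their lengths or on their rates.

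Several questions remain. In arbitrary metrics we reach only a $1-\varepsilon$ fraction of the optimal throughput, and we do not know whether a constant margin gives the exact optimum there. Our results do not locate the transition between the hard threshold $\beta_1$ and the tractable thresholds above $2^\alpha$. All our algorithms choose the powers, and Theorem 14 needs them to be unlimited. Finally, our margins are far too large for practice, and it would be valuable to know the smallest margin that suffices in the plane.

## Appendix A: Technical Preliminaries

**Proof of Lemma 1.** Let $G$ be as in the proof of Lemma 3. Admissibility gives a positive vector $p$ with $Gp\le p$.

(a) Since $G_{ji}p_i\le p_j$, we have $\sum_{j\ne i}w(j,i)\,p_i=\sum_jG_{ij}G_{ji}p_i\le\sum_jG_{ij}p_j\le p_i$.

(b) From $w(j,i)\le1$ and (1),
$$1\le\frac{g(i,j)+d_i}{h_i}\cdot\frac{g(i,j)+d_j}{h_j}\le\Big(\frac{g(i,j)}{\min\{h_i,h_j\}}+\frac12-2\eta\Big)^2.$$

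(c) Let $\emptyset\ne E\subseteq L$. Multiply the inequality of each $i\in E$ by $m_i/p_i$, add, and use $d(s_j,r_i)\le D(i,j)$. Summing over ordered pairs in $E$, we get
$$m(E)\ge\sum_{i\ne j}\frac{m_i^2\,p_j/p_i}{D(i,j)^\alpha}\ge\sum_{i\ne j}\frac{m_im_j}{D(i,j)^\alpha}.$$
The second step applies the inequality of arithmetic and geometric means to the terms $(i,j)$ and $(j,i)$. The diagonal terms add at most $m(E)$. Thus $\sum_{i\in E}m_i\Phi_E(i)\le2m(E)$, and some $i\in E$ has $\Phi_E(i)\le2$. ∎

**Proof of Lemma 2.** (a) If $E$ is nonempty, some $i\in E$ satisfies $K\ge\Phi_E(i)\ge m(E)/R^\alpha$.

(b) Let $F$ be the set in question, and assume that it is nonempty. Remove its members one at a time, each with potential at most $K$ in what remains. This shows that $\sum_{i\in F}m_i\Phi_F(i)\le2Km(F)$. Hence $F'=\{i\in F:\Phi_F(i)\le4K\}$ has mass at least $m(F)/2$.

For an arbitrary request $j$, choose $i\in F'$ minimizing $D(i,j)$. Then $D(i,k)\le2D(j,k)$ for all $k\in F'$, so $\Phi_{F'}(j)\le2^\alpha\Phi_{F'}(i)\le2^{\alpha+2}K$. Therefore
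$$\frac{\theta\, m(F)}2\le\sum_{i\in F'}m_i\Phi_E(i)=\sum_{j\in E}m_j\Phi_{F'}(j)\le2^{\alpha+2}K\,m(E).$$

(c) For a radius $h\le h_k$ and $q\ge0$, there are $O((2^qh_k/h)^\sigma)$ members $j$ of radius $h$ with $2^qh_k\le D(j,k)<2^{q+1}h_k$. They contribute $O\big((2^{-q}h/h_k)^{\alpha-\sigma}\big)$ to $\Phi_E(k)$. The sums over $q$ and over the radii $h$, which are powers of $1+\eta$, are convergent geometric series. ∎

**Proof of Lemma 13.** Let the matrix $(a_{ij})$ have order $k$. Add $R/k$ to every entry, and raise the diagonal until all row sums equal $2R$. The stochastic matrix $(a_{ij}/2R)$ has a stationary distribution $\pi$, and $\pi_i\ge1/(2k)$ for all $i$.

Start from any partition into $\lceil16R\rceil$ classes, some of which may be empty. Let $\Psi\le2R$ be the sum of $\pi_ia_{ij}$ over ordered pairs $i\ne j$ in a common class. By stationarity,
$$\sum_{j\ne i}(\pi_ia_{ij}+\pi_ja_{ji})\le4R\pi_i,$$
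so some class accounts for at most $\pi_i/4$ of this sum. If the off-diagonal sum of row $i$ within its own class exceeds $1/2$, move $i$ to that class. This lowers $\Psi$ by at least $\pi_i/4\ge1/(8k)$. After at most $16Rk$ moves, no such row remains. ∎
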